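# Recovering large correlation networks from edge ranks, with applications to network classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brain networks are sometimes preprocessed by replacing each subject's correlations with their ranks. This removes unknown monotone distortions, but is thought to cost information. We show that the cost vanishes for sufficiently large networks. The $N$ normalized time series are assumed to be independent unit vectors in a known dimension $T\ge 6$, with arbitrary densities whose logarithms are $L$-Lipschitz. This covers any bounded signal observed with independent Gaussian noise. With high probability, every correlation matrix of rank at most $T$ that has the observed edge ranks agrees with the true matrix in every entry to within $N^{-2}$, times a polynomial in $T$, $L$ and $\log N$. The exponent 2 cannot be improved over this class. Earlier rates for ordinal embedding deteriorate with the dimension, and need exponentially many points. We deduce that, once $N$ exceeds a large fixed power of $T+L$, ranks and correlations are asymptotically equivalent experiments in the sense of Le Cam. The results concern information, and we do not give an efficient reconstruction algorithm.

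*Keywords:* graph classification, rank transformation, ordinal embedding, asymptotic equivalence, fMRI data.

## 1. Introduction

Statistical methods for samples of networks usually take the edge weights as given. In neuroimaging, the weights come out of a long preprocessing pipeline, and any information discarded there is unavailable to every later method. Here we study one such step, the replacement of edge weights by their ranks.

A functional brain network records the correlations between time series measured at $N$ locations. The overall level and spread of these correlations vary between subjects, partly for reasons unrelated to the condition under study. For this reason Arroyo Relión, Kessler, Levina and Taylor (2019) ranked the edges of each subject before fitting their node-sparse classifier. They remarked that the transformation loses information, yet found no loss of accuracy. The order of the correlations is also the only input to some topological methods in neuroscience (Giusti et al., 2015).

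At first sight the loss is unavoidable, since ranking erases the whole histogram of the correlations. However, the correlation matrix of $T$-dimensional time series has matrix rank at most $T$, and an entrywise monotone distortion will usually destroy this property. The question is how tightly the order of the entries constrains such a matrix.

This is the spherical case of the basic question of nonmetric multidimensional scaling, also called ordinal embedding (Shepard, 1962, 1966; Kruskal, 1964). Two kinds of answers are available. The first assumes that the points fill out a region. Kleindessner and von Luxburg (2014) proved uniqueness in the limit for Euclidean configurations. Foundations for other variants, including the sphere, are developed by Arias-Castro, Berenfeld and Kane (2023) and Coda and Arias-Castro (2026). The closest quantitative result is that of Arias-Castro (2017). In the Euclidean setting he bounds the error, for any sufficiently dense set of points, by a multiple of the radius of the largest hole in that set. For a random sample in dimension $d$ this radius has order $(\log N/N)^{1/d}$, so the bound is informative only when $N$ is exponential in $d$. Ellenberg and Jain (2019) obtained optimal worst-case bounds on the line.

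The second kind of answer assumes that comparisons are corrupted by independent noise, with a known link between distances and error probabilities (Jain, Jamieson and Nowak, 2016). These bounds are polynomial in the dimension, but the metric information is supplied by the link. A ranked network has no such link.

Our goal is to determine what exact ranks reveal when the nodes are far from dense and their distributions are unknown. We assume that the nodes are independent, lie on a sphere in dimension $T\ge6$, and have $L$-Lipschitz log-densities. Under these assumptions we prove three results.

* With high probability, the ranks determine every correlation to within $N^{-2}$, up to a polynomial in $T$, $L$ and $\log N$. The exponent of $N$ does not depend on the dimension.
* No estimator can improve this exponent over the class.
* If $N$ exceeds a large fixed power of $T+L$, every statistical procedure based on the correlations can be imitated, with vanishing error, by one based on the ranks.

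Section 2 sets up the model, and Section 3 describes the reconstruction. The theorems are stated in Section 4 and applied to classification in Section 5. Limitations are discussed in Section 6, and the proofs are in the Appendix.

## 2. A framework for ranked networks

### 2.1. Correlation networks and their ranks

Let $\mathbb S$ be the unit sphere in $\mathbb R^T$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. After centering and normalization, the time series of node $i$ is a point $x_i\in\mathbb S$, and the network has edge weights
$$R_{ij}=\langle x_i,x_j\rangle .$$
Here $T$ is the dimension of the space in which the processed series lie. It equals the number of time points, less the degrees of freedom removed by centering and by any other orthogonal projection. We treat it as known.

A configuration $X'=(x_1',\dots,x_N')\in\mathbb S^N$ with Gram matrix $R'$ has the *same ranks* as $X=(x_1,\dots,x_N)$ if
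$$\operatorname{sign}(R'_{ij}-R'_{kl})=\operatorname{sign}(R_{ij}-R_{kl})\qquad\text{for all } i\ne j,\ k\neq l .$$
It has the *same row-wise ranks* if this holds whenever $k=i$. Row-wise ranks are the triplet comparisons of the ordinal embedding literature.

### 2.2. Smoothness through measurement noise

Let $L\ge1$. We call a law on $\mathbb S$ *$L$-smooth* if it has a positive density $p$ with
$$|\log p(x)-\log p(z)|\le L\|x-z\|\qquad\text{for all }x,z\in\mathbb S .$$
The uniform law is $L$-smooth, and so is any mixture of $L$-smooth laws.

Measurement noise produces this property. Suppose that
$$x_i=\frac{m_i+\sigma\xi_i}{\|m_i+\sigma\xi_i\|},\qquad \xi_i\ \text{independent } \mathcal N(0,I_T),\tag{2.1}$$
where the signals $m_i\in\mathbb R^T$ are arbitrary. The density of $x_i$ at $x$ is proportional to
$$\int_0^\infty r^{T-1}\exp\{(2ra-r^2)/(2\sigma^2)\}\,dr,\qquad a=\langle x,m_i\rangle .$$
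Its logarithmic derivative in $a$ is $\mathbb Er/\sigma^2$, where $r$ has density proportional to the integrand. Integration by parts gives $\mathbb Er^2=T\sigma^2+a\,\mathbb Er$, so $\mathbb Er\le\|m_i\|+\sigma\sqrt T$. The law of $x_i$ is therefore $L$-smooth for any
$$L\ge \|m_i\|\big(\|m_i\|+\sigma\sqrt T\big)/\sigma^2 .$$
In particular, $L=2T/\sigma^2$ works if $\|m_i\|^2\le T$ and $\sigma\le1$.

**Remark 1.** The nodes in (2.1) are independent only given the signals, which may have any spatial and temporal structure. For example, suppose the $T$ observations are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and $\Sigma\succeq\sigma^2I$. Then (2.1) holds with Gaussian signals, and with high probability we can take $L$ of order $(T+\log N)/\sigma^2$. Strong correlations, communities and outlying nodes are all allowed.

## 3. The reconstruction procedure

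The procedure has two steps, and uses no knowledge of the node distributions.

**Algorithm 1** (Reconstruction from ranks).

*Input:* the ranks of $(R_{ij})_{i<j}$ and the dimension $T$.

1. Choose any $\hat X\in\mathbb S^N$ with these ranks, and let $\hat R$ be its Gram matrix.
2. Independently for each $i$, draw $\tilde x_i$ uniformly from the cap of geodesic radius $N^{-3/4}$ around $\hat x_i$. Let $\tilde R$ be the Gram matrix of these points.

*Output:* the estimate $\hat R$ and the surrogate data $\tilde R$.

The first step is feasible because $X$ itself is a solution. It needs no penalty or normalization, since we will show that all solutions are accurate. The second step converts accuracy in Euclidean distance into accuracy in total variation. Random perturbation is a standard device for this purpose (see for example Carter, 2002).

## 4. Theory

We make two assumptions.

**Assumption 1** (Dimension). $T\ge6$ and $N\ge3$.

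**Assumption 2** (Smoothness). The points $x_1,\dots,x_N$ are independent, and their laws $\mu_1,\dots,\mu_N$ are $L$-smooth.

The laws may differ from node to node. Under these assumptions the entries $R_{ij}$, $i<j$, are almost surely distinct.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold. Let $0<\alpha<1$ and $\Lambda=(T+L)(\log N)/\alpha$. Each of the following statements holds with probability at least $1-\alpha$.*

*(a) Every $X'\in\mathbb S^N$ with the same ranks as $X$ satisfies*
$$\min_{O\ \mathrm{orthogonal}}\ \max_i\|x_i'-Ox_i\|\le \frac{\Lambda^C}{N^2}.$$
*In particular, $\max_{i,j}|R'_{ij}-R_{ij}|\le2\Lambda^C/N^2$.*

*(b) Every $X'\in\mathbb S^N$ with the same row-wise ranks as $X$ satisfies these bounds with $N$ in place of $N^2$.*

No regularity is required of $X'$. The theorem thus also excludes nearly degenerate solutions, such as those that shrink each community to a tiny cluster.

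The exponent in part (a) is optimal.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, there are laws satisfying Assumption 2 with $L\le C(T+\log N)$ for which every estimator $\hat R$ based on the ranks satisfies*
$$\mathbb P\left(|\hat R_{12}-R_{12}|\ge \frac{1}{(T+\log N)^{C}N^{2}}\right)\ge\frac13 .$$
*This holds even if the estimator knows the laws.*

The error in Theorem 1(a) is small enough to be statistically invisible.

**Theorem 3.** *There are absolute constants $C,c>0$ such that, under Assumptions 1 and 2, the output of Algorithm 1 satisfies*
$$\mathrm{TV}\big(\operatorname{law}(\tilde R),\operatorname{law}(R)\big)\le (T+L)^CN^{-c}.$$

The ranks are a function of $R$, and Algorithm 1 does not depend on $\mu_1,\dots,\mu_N$. The same quantity therefore bounds the Le Cam distance between observing the ranks and observing $R$, over the whole nonparametric class in Assumption 2.

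**Remark 2.** Theorem 1 needs some relation between $N$ and $T$. If $T\ge N$, then $(R+I)/2$ is a correlation matrix of rank at most $T$ with the same edge ranks as $R$.

The proof of Theorem 1 starts from $T+1$ nodes, which we call anchors. Their images in $X'$ are linearly dependent, so the unknown increasing map from $R_{ij}$ to $R'_{ij}$ satisfies an additive functional equation at every other node. A uniform convergence argument extends this equation from the observed nodes to most points of the sphere. The equation then forces the map to be locally affine, and the unit length of the nodes forces the anchors to be rigid. The rate $N^{-2}$ arises because $k$ reference nodes, described by only $kT$ parameters, specify the map at about $k^2/2$ values.

## 5. Application to network classification

Consider $n$ training subjects and one test subject. Let $Z$ collect their class labels and any latent variables, such as the signals in (2.1). The distribution of $Z$ is arbitrary.

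**Corollary 1.** *Suppose that, given $Z$, the subjects are independent and each satisfies Assumptions 1 and 2. For every procedure based on their correlation matrices there is a procedure based only on their within-subject ranks such that the two joint laws of $(Z,\text{output})$ differ in total variation by at most $(n+1)(T+L)^CN^{-c}$.*

To see this, apply the original procedure to the matrices $\tilde R$, and use Theorem 3 conditionally on $Z$.

The output may be a predicted label, a set of selected nodes or edges, or the result of a test. When the bound tends to zero, ranking therefore has no asymptotic effect on the best achievable misclassification rate, probability of correct node selection, or power. The same holds if each subject's correlations have been distorted by a different unknown strictly increasing function, since the ranks are unchanged.

The corollary concerns the information contained in the ranks. It does not say that a classifier that is linear in the ranks is equivalent to one that is linear in the correlations.

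## 6. Discussion

For nodes with independent smooth noise, polynomially many points are enough to make a configuration rigid under its ranks. In this regime ranking protects against all increasing distortions at no asymptotic cost.

The results have several limitations. We have not tracked the exponent $C$, and the value given by the proof is large. The bounds therefore say nothing numerically about a parcellation with a few hundred nodes. They also rely on exact ranks and on the exact value of $T$.

It remains open whether $N$ of order $T$ suffices, and whether the first step of Algorithm 1 can be carried out efficiently. Finally, Theorem 2 concerns the worst entry of the matrix. We do not claim optimality for typical entries, or for the rate in Theorem 1(b).

## Appendix A. Proofs

The proof proceeds as follows. Lemmas 1 and 2 collect the probability estimates. Lemmas 3 and 4 are stability results for an additive equation and for quadratic polynomials. Lemma 5 is the main step, and shows that a set of anchors is rigid if most of the sphere can be placed consistently relative to it. Lemma 6 derives this condition from the observed nodes. We then prove the three theorems.

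Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We set
$$\mu=\frac1N\sum_{i=1}^N\mu_i,\qquad B=C_0\Lambda^6,$$
where $C_0$ is a sufficiently large absolute constant. The mixture $\mu$ is $L$-smooth.

### A.1. Preliminary estimates

**Lemma 1.** *Let $x,\tilde x$ be independent with the same $L$-smooth law $\pi$, and let $y,u$ be orthonormal.*

*(a) Apply to $x$ a Markov kernel that preserves the uniform law and moves points by at most $1/L$. The resulting law is at most $3\pi$.*

*(b) The densities of $\langle x,y\rangle$ and of $(\langle x,y\rangle,\langle x,u\rangle)$ are at most $B$.*

*(c) For $0<\eta\le1/B$,*
$$\mathbb P\big(0<\langle\tilde x-x,y\rangle\le\eta,\ \ \langle\tilde x-x,u\rangle\le-1/B\big)\ge\eta/B .$$

*Proof.* Part (a) holds because the density $p$ changes by a factor of at most $e$ over distance $1/L$.

For $k\in\{1,2\}$, the projection of $x$ on $k$ orthonormal vectors has density
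$$f(t)\propto(1-\|t\|^2)^{(T-k-2)/2}\ \mathbb E\,p\big(t,\sqrt{1-\|t\|^2}\,U\big),$$
where $U$ is uniform on the unit sphere of $\mathbb R^{T-k}$. Let $h=(T+L)^{-2}$ and $t'=(1-h)t+hb$ with $\|b\|\le1$. By concavity, $1-\|t'\|^2\ge(1-h)(1-\|t\|^2)$. The two arguments of $p$ are at distance at most $4\sqrt h$. Hence $f(t')\ge e^{-5}f(t)$ for all $t'$ in a ball of radius $h$. Integrating over this ball gives $f\le e^5h^{-2}$, which proves (b).

For $k=2$, start from a point where $f\ge1/4$. We find a square of side $h$, with sides parallel to the axes, on which $f\ge e^{-5}/4$. Require the projection of $x$ to lie in the left half and the top quarter of this square. Require the projection of $\tilde x$ to lie in the bottom quarter, to the right of that of $x$ by at most $\eta$. This event has probability at least $ch^3\eta$, which proves (c). ∎

**Lemma 2.** *Let $\omega_i$, $i\le N$, be independent. Let $E_{ik}$, $i<k$, be events determined by $(\omega_i,\omega_k)$. Suppose that each $E_{ik}$ has conditional probability at most $b$ given either $\omega_i$ or $\omega_k$, and that $N^3b^2\le1$. Then*
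$$\mathbb P(\text{no }E_{ik}\text{ occurs})\le C\exp\Big(-\sum_{i<k}\mathbb P(E_{ik})\Big).$$

*Proof.* Call two events adjacent if they share an index. Suen's inequality (Janson, 1998) bounds the left side by $\exp(-\sum\mathbb P(E_{ik})+\Delta e^{2D})$. Here $\Delta$ is the sum of $\mathbb P(E\cap E')$ over unordered adjacent pairs, and $D$ is the largest total probability of the neighbors of one event. We have $\Delta\le N^3b^2\le1$ and $D\le2Nb\le2$. ∎

### A.2. Two stability lemmas

The next proof combines the self-correction argument of Blum, Luby and Rubinfeld (1993) with the doubling argument of Hyers (1941).

**Lemma 3.** *Let $\psi$ be bounded on $[-2\ell,2\ell]$, and let $F,G$ be any functions. Suppose that*
$$|\psi(u+v)-F(u)-G(v)|\le\eta$$
*on $[-\ell,\ell]^2$ outside a set of area at most $\rho\ell^2$, where $\rho<10^{-4}$. Then some affine function is within $23\eta$ of $\psi$ on $[-\ell/10,\ell/10]$, outside a set of length at most $150\rho\ell$.*

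*Proof.* Call $u$ typical if its section of the exceptional set has length at most $\ell/100$. The other values of $u$ form a set of length at most $100\rho\ell$.

For each $h\in[0,\ell/4]$, choose $u$ with $|u|\le\ell/100$ such that $u$ and $u+h$ are typical, and put $D(h)=F(u+h)-F(u)$. Then
$$|\psi(t+h)-\psi(t)-D(h)|\le2\eta\tag{A.1}$$
for all $|t|\le3\ell/4$ outside a set of length $\ell/50$. Applying this three times at a suitable $|t|\le \ell/2$ gives
$$|D(h+h')-D(h)-D(h')|\le6\eta\qquad\text{whenever } h+h'\le\ell/4 .$$

Choose $s$ so that $\tilde D(h)=D(h)-sh$ vanishes at $\ell/4$, and let $M=\sup|\tilde D|$. This is finite by (A.1). For $h\le\ell/8$ we have $2|\tilde D(h)|\le M+6\eta$. For $h\ge\ell/8$ we have $|\tilde D(h)|\le|\tilde D(\ell/4-h)|+6\eta$. Thus $M\le M/2+9\eta$, so $M\le18\eta$.

If $u'\le u$ are typical points of $[-\ell/8,\ell/8]$, then (A.1) with $h=u-u'$ also holds with $F(u)-F(u')$ in place of $D(h)$. Hence $|F(u)-F(u')-s(u-u')|\le22\eta$. So $F$ is within $22\eta$ of an affine function at all typical points of this interval.

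Finally, choose $|v_0|\le\ell/100$ whose section of the exceptional set has length at most $50\rho\ell$, and apply the hypothesis at $(t-v_0,v_0)$. ∎

For $x\in\mathbb S$, a unit vector $u\perp x$ and $0<r\le1$, define
$$z_j(u)=x\cos(jr/5)+u\sin(jr/5),\qquad j=1,\dots,5.\tag{A.2}$$

**Lemma 4.** *Let $Q$ be a polynomial of degree at most two on $\mathbb R^T$. Suppose that $\max_j|Q(z_j(u))|\le\eta$ with probability at least $1-1/(2T^2)$ when $u$ is uniform. Then $\sup_{\mathbb S}|Q|\le CTr^{-4}\eta$.*

*Proof.* On a great circle, $Q$ is a trigonometric polynomial of degree two. Interpolation at the five points bounds it by $\eta'=Cr^{-4}\eta$ on the whole circle through $x$ and $u$, for each $u$ in the stated event. So $|Q|\le\eta'$ outside a set of uniform measure $1/(2T^2)$.

The polynomials of degree at most two form a rotation invariant space of dimension at most $T^2$. The sum of squares of an orthonormal basis of this space is constant on $\mathbb S$, so $\sup Q^2\le T^2\int Q^2$. It follows that $\sup Q^2\le T^2\eta'^2+\frac12\sup Q^2$. ∎

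### A.3. Rigidity of a set of anchors

Let $y_0,\dots,y_T\in\mathbb S$, with indices taken modulo $T+1$. Let $\Pi_a$ be the orthogonal complement of $\{y_d:d\ne a,a+1,a+2\}$. We call the tuple *$\gamma$-regular* if both of the following hold.

1. Any $T$ of the vectors form a matrix with smallest singular value at least $\gamma$.
2. For each $a$ there is a two-dimensional subspace $\Pi_a'$, orthogonal to $\Pi_a$, $y_{a+1}$ and $y_{a+2}$, on which the projection of $y_a$ has length at least $\gamma$.

By the first condition, $\Pi_a$ is a plane on which $y_a$ also has a projection of length at least $\gamma$. The second condition is the reason for assuming $T\ge6$. We write $t_a(z)=\langle z,y_a\rangle$.

**Lemma 5.** *There are absolute constants $C_1,C_2$ with the following property. Let $\gamma\le1/B$, and let $(y_a)$ be $\gamma$-regular. Let $y_0',\dots,y_T'\in\mathbb S$, let $\epsilon>0$, and let $\phi_0,\dots,\phi_T$ be continuous strictly increasing functions on $\mathbb R$. Call $z\in\mathbb S$ liftable if some $z'\in\mathbb S$ satisfies*
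$$\phi_a(t_a(z)-\epsilon)\le\langle z',y_a'\rangle\le\phi_a(t_a(z)+\epsilon)\qquad\text{for all }a .$$
*If the liftable points have $\mu$-measure at least $1-\gamma^{C_1}$, then*
$$\max_{a,b}|\langle y_a',y_b'\rangle-\langle y_a,y_b\rangle|\le\gamma^{-C_2}\epsilon .$$

Step 3 below isolates one term of a sum of ridge functions by using two directions of motion. This idea comes from the proof of the Darmois–Skitovich theorem (see Kagan, Linnik and Rao, 1973), and is related to additive conjoint measurement (Luce and Tukey, 1964).

*Proof.* Define the scales
$$g=\gamma^4,\quad w=g^2/8,\quad \ell=gw/2,\quad r=\ell/20,\qquad \delta=\gamma^{C_1},\quad \xi=\epsilon/\delta^2 .$$
We write $K$ for any quantity bounded by a power of $1/\gamma$ whose exponent does not depend on $C_1$ or $C_2$. This includes $T$, $L$, $B$ and $1/r$. We first take $C_1$ so large that every term $K\sqrt\delta$ below is small. We may assume $\epsilon\le2\gamma^{C_2}$, since otherwise the conclusion is trivial. We then take $C_2$ so large that every term $K\xi$ is small.

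*Step 0: the functional equation.* Choose a nontrivial dependence $\sum_a\beta_ay_a'=0$ with minimal support. Let $\psi_a=\beta_a\phi_a$ and $e_a=\operatorname{sign}\beta_a$, with $e_a=1$ if $\beta_a=0$. Every liftable $z$ satisfies
$$\sum_a\psi_a(t_a(z)-e_a\epsilon)\le0\le\sum_a\psi_a(t_a(z)+e_a\epsilon).\tag{A.3}$$
Define the local oscillation
$$V(z,s)=\max_a|\psi_a(t_a(z)+s)-\psi_a(t_a(z)-s)|>0 .$$
Let $\mathcal L$ be the set of liftable $z$ with $V(z,\epsilon)\le\xi V(z,w)$. We claim that $\mu(\mathcal L^c)\le2\delta$.

Let $I$ be an interval of length $w/2$. The integral over $I$ of $\phi_a(t+\epsilon)-\phi_a(t-\epsilon)$ is at most $2\epsilon$ times the increase of $\phi_a$ over the $\epsilon$-neighborhood of $I$. This neighborhood lies in $[t-w,t+w]$ for every $t\in I$. By Markov's inequality, the points $t\in I$ with
$$\phi_a(t+\epsilon)-\phi_a(t-\epsilon)>\xi\{\phi_a(t+w)-\phi_a(t-w)\}$$
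form a set of length at most $2\epsilon/\xi=2\delta^2$. Cover $[-1,1]$ by such intervals, sum over $a$, and apply Lemma 1(b). The extra condition in the definition of $\mathcal L$ fails with probability at most $K\delta^2\le\delta$, which proves the claim.

*Step 1: choice of a base point.* Fix $a$. Let $U_\theta=e^{\theta J}$ and $U'_\theta=e^{\theta J'}$ be the rotations through angle $\theta$ in the planes $\Pi_a$ and $\Pi_a'$. The first fixes $t_d$ for all $d\ne a,a+1,a+2$. The second fixes $t_{a+1}$ and $t_{a+2}$.

Let $\mathbf f=Jy_a\in\Pi_a$. Choose $\mathbf h\perp\Pi_a$ with $\langle\mathbf h,y_d\rangle=e_d$ for all $d\ne a,a+1,a+2$. Regularity gives $\|\mathbf h\|\le\sqrt T/\gamma\le\gamma^{-2}$. The rotations
$$W_\pm=\exp\{\pm(2\epsilon/g)(\mathbf h\mathbf f^\top-\mathbf f\mathbf h^\top)\}$$
move points by at most $2\epsilon\gamma^{-6}$.

Put $\theta_0=r/2$. There is a point $x\in\mathbb S$ with the following properties, for every $a$.

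(i) $|\langle Jx,y_a\rangle|\ge2g$ and $|\langle J'x,y_a\rangle|\ge2g$.

(ii) For all integers $|k|\le1/\theta_0$ and all choices of signs, the points $U'_{kg\theta_0/2}x$ and $W_\pm U_{\pm\theta_0}U'_{kg\theta_0/2}x$ belong to $\mathcal L$.

(iii) The set of $(\theta,\theta')\in[-w/2,w/2]^2$ with $U_\theta U'_{\theta'}x\notin\mathcal L$ has area at most $\sqrt\delta\,\ell^2$.

(iv) With probability at least $1-\sqrt\delta$ over $u$, the five points (A.2) belong to $\mathcal L$.

Indeed, draw $x$ from $\mu$. Since $\|Jy_a\|,\|J'y_a\|\ge\gamma$, Lemma 1(b) shows that (i) fails with probability at most $8(T+1)Bg/\gamma\le1/2$. By Lemma 1(a), each point named in (ii)–(iv) lies outside $\mathcal L$ with probability at most $6\delta$. A union bound and Markov's inequality show that (ii)–(iv) fail with probability at most $K\sqrt\delta$.

Fix such an $x$, and orient the planes so that the two inner products in (i) are positive. Within distance $g$ of $x$, both rotations then increase $t_a$ at a speed between $g$ and $1$. Put $V=V(x,2w)$.

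*Step 2: the oscillation is not negligible near $x$.* We show that
$$V\le(10/r)\,V(x,r).\tag{A.4}$$

Fix $a$ and $|k|\le1/\theta_0$. Let $z=U'_{kg\theta_0/2}x$ and $\tilde z=W_\pm U_{e_a\theta_0}z$. All these motions stay within distance $g$ of $x$, where $\langle\mathbf f,\cdot\rangle$ has constant sign and absolute value at least $g$. We can therefore choose the sign in $W_\pm$ so that
$$e_d\{t_d(\tilde z)-t_d(z)\}\ge2\epsilon\qquad\text{for } d\ne a,a+1,a+2 .$$
The left inequality in (A.3) at $\tilde z$ and the right inequality at $z$ give
$$\sum_d\big\{\psi_d(t_d(\tilde z)-e_d\epsilon)-\psi_d(t_d(z)+e_d\epsilon)\big\}\le0 .$$

The terms with $d\ne a,a+1,a+2$ are nonnegative, by the choice of sign. For $d=a+1,a+2$ we have $t_d(z)=t_d(x)$, so each of these two terms is at least $-V(x,r)$. The term $d=a$ is at least the variation of $\psi_a$ on the interval
$$t_a(z)+e_a\,[g\theta_0/4,\ 3g\theta_0/4].$$
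This variation is therefore at most $2V(x,r)$.

As $k$ varies, consecutive values of $t_a(z)$ differ by at most $g\theta_0/2$. They reach a distance of at least $g^2(1-\theta_0)/2$ on both sides of $t_a(x)$. Since $\theta_0\le g/8$, the intervals cover $[t_a(x)-2w,t_a(x)+2w]$. There are at most $5/r$ of them, and (A.4) follows.

*Step 3: each $\psi_a$ is locally affine.* Put $\eta=(T+1)\xi V$. If $z\in\mathcal L$ and $\|z-x\|\le w$, then $V(z,\epsilon)\le\xi V$. Hence (A.3) gives
$$\Big|\sum_d\psi_d(t_d(z))\Big|\le\eta.\tag{A.5}$$

Fix $a$ and take $z=U_\theta U'_{\theta'}x$. Because the planes are orthogonal,
$$z=x+(U_\theta x-x)+(U'_{\theta'}x-x).$$
Thus $t_a(z)=t_a(x)+u(\theta)+v(\theta')$, where $u$ and $v$ vanish at zero and have derivatives in $[g,1]$. The terms $d=a+1,a+2$ in (A.5) depend only on $\theta$. The remaining terms with $d\ne a$ depend only on $\theta'$.

By (iii), Lemma 3 applies to $\psi_a(t_a(x)+\cdot)$ with $\rho=\sqrt\delta$. We obtain numbers $s_a,b_a$ and a set $Z_a$ of length at most $150\sqrt\delta\,\ell$ such that
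$$|\psi_a(t)-s_at-b_a|\le23\eta\qquad\text{if } |t-t_a(x)|\le2r,\ t\notin Z_a.\tag{A.6}$$
If $\beta_a=0$ we take $s_a=b_a=0$.

Call a point $z$ *usable* if $z\in\mathcal L$, $\|z-x\|\le r$, and $t_a(z)\notin Z_a$ for all $a$. By (i), the component of $y_a$ orthogonal to $x$ has length at least $g$. So $t_a(z_j(u))$ has density at most $K$ when $u$ is uniform. Together with (iv), this shows that all five points (A.2) are usable with probability at least $1-K\sqrt\delta$. Lemma 4 then gives
$$\sup_{\mathbb S}|Q|\le K\sup_{z\ \mathrm{usable}}|Q(z)|\qquad\text{whenever }\deg Q\le2.\tag{A.7}$$

*Step 4: all slopes are large.* By (A.5) and (A.6), the polynomial $\sum_a(s_at_a(z)+b_a)$ has absolute value at most $K\xi V$ at usable points. From (A.7) we get $\|\sum_as_ay_a\|\le K\xi V$. By regularity, for every $a$,
$$\gamma\max_d|s_d|\le|s_a|+K\xi V .$$

On each side of $t_a(x)$ there is a point outside $Z_a$ at distance between $r$ and $2r$. Since $\psi_a$ is monotone, (A.6) gives $V(x,r)\le4r\max_d|s_d|+46\eta$. With (A.4), this yields $\max_d|s_d|\ge V/50$. Hence
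$$|s_a|\ge\gamma V/100\qquad\text{for all }a.\tag{A.8}$$

In particular every $\beta_a$ is nonzero. By minimality of the dependence, any $T$ of the vectors $y_a'$ form a basis. Monotonicity, (A.6) and (A.8) also show that $s_a/\beta_a>0$.

*Step 5: the affine map is nearly orthogonal.* Fix any set $I$ of $T$ indices. Define an invertible affine map $\Phi(z)=Az+b$ by
$$\beta_a\langle\Phi(z),y_a'\rangle=s_at_a(z)+b_a,\qquad a\in I.\tag{A.9}$$
Let $z$ be usable, with lift $z'$. The definition of $\mathcal L$ and (A.6) give
$$|\beta_a\langle z',y_a'\rangle-s_at_a(z)-b_a|\le24\eta .$$
By (A.8), we have $|t_a(\Phi^{-1}z')-t_a(z)|\le K\xi$ for $a\in I$. Therefore $\|\Phi^{-1}z'-z\|\le K\xi$.

Consider the polynomial
$$Q(z)=\|\Phi(z)\|^2-1=z^\top A^\top Az+2\langle A^\top b,z\rangle-\lambda,\qquad\lambda=1-\|b\|^2,$$
and let $M=\|A^\top A\|+2\|A^\top b\|+|\lambda|$. Since $Q(\Phi^{-1}z')=0$, we have $|Q(z)|\le K\xi M$ at usable points. By (A.7), $\sup_{\mathbb S}|Q|\le\zeta M$ with $\zeta=K\xi$. Separating the odd and even parts of $Q$ gives
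$$2\|A^\top b\|\le\zeta M,\qquad\|A^\top A-\lambda I\|\le\zeta M .$$

It follows that $M\le3|\lambda|$. Since $A^\top A$ is positive definite, $\lambda>0$. Next, $\|b\|\le\|A^{-1}\|\,\|A^\top b\|\le C\zeta\sqrt\lambda\le C\zeta$. So $\lambda\ge1-C\zeta^2$, and all singular values of $A$ are within $C\zeta$ of one.

Finally, (A.9) says that $A^\top y_a'=(s_a/\beta_a)y_a$, so $y_a=A^\top y_a'/\|A^\top y_a'\|$ for $a\in I$. The two Gram matrices therefore agree on $I\times I$ to within $C\zeta\le K\epsilon/\delta^2$. Since $I$ was arbitrary, the lemma follows. ∎

### A.4. From the observed nodes to the sphere

Fix a set $\mathcal R\subset\{1,\dots,N\}$ of *reference nodes*, and condition on their positions. Consider a parameter
$$\vartheta=\big((y_a)_{a=0}^T,\ (y_a')_{a=0}^T,\ (x_k')_{k\in\mathcal R}\big)\in\mathbb R^d,\qquad d=T(2T+2+|\mathcal R|).$$
A *benchmark* for anchor $a$ is a pair consisting of a value and an image. The benchmarks are

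* $(\langle x_k,x_l\rangle,\ \langle x_k',x_l'\rangle)$ for $k<l$ in $\mathcal R$, in part (a) of Theorem 1;
* $(\langle x_k,y_a\rangle,\ \langle x_k',y_a'\rangle)$ for $k\in\mathcal R$, in part (b).

For $z\in\mathbb S$, let $l_a(z)$ be the image of the benchmark with the largest value not exceeding $t_a(z)$. Let $u_a(z)$ be the image of the benchmark with the smallest value not below $t_a(z)$. We break ties by index, and use $-1$ and $1$ respectively if there is no such benchmark. Define
$$S_\vartheta=\{z\in\mathbb S:\ \text{some }z'\in\mathbb S\text{ has } l_a(z)\le\langle z',y_a'\rangle\le u_a(z)\text{ for all }a\}.$$

**Lemma 6.** *Let $0<\delta<1$ and $q=\delta B^{-7}$. Suppose that $qN\ge T+1$ and $|\mathcal R|\le2qN$. With conditional probability at least $1-2e^{-\delta N/256}$, every set $S_\vartheta$ that contains all but at most $T+1$ of the points $x_i$, $i\notin\mathcal R$, satisfies $\mu(S_\vartheta)\ge1-\delta/2$.*

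*Proof.* We count the subsets of $2N$ fixed points that are cut out by the sets $S_\vartheta$, following the method of Goldberg and Jerrum (1995). We use two published facts.

* A collection of $s$ polynomials of degree at most $D$ in $d$ variables has at most $(CsD)^d$ sign vectors (Warren, 1968; Pollack and Roy, 1993).
* Consider a formula with $k$ existentially quantified real variables, $k'$ free variables, and $s$ polynomials of degree at most two. It is equivalent to a quantifier-free formula in at most $(2s)^{Ckk'}$ polynomials of degree at most $(2s)^{Ck}$ (Renegar, 1992).

The benchmarks selected for the $2N$ points are determined by the signs of at most $CTN^3$ affine functions of $\vartheta$. Fix these signs. Membership of one point is then an existential formula with $T$ quantified variables, $O(T)$ polynomials, and the $O(T^2)$ free variables $y_a',l_a,u_a$. These free variables are polynomials of degree at most two in $\vartheta$. By the two facts, the number of subsets is at most
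$$\exp(CdT^4\log N)\le\exp(CT^5qN\log N)\le e^{\delta N/256}.$$

We now symmetrize as in Vapnik and Chervonenkis (1971). Put $m=\delta N/4$, and take an independent copy of each $x_i$, $i\notin\mathcal R$. Suppose some $S_\vartheta$ violates the conclusion. Then $\sum_{i\notin\mathcal R}\mu_i(S_\vartheta^c)\ge m$. By Chebyshev's inequality, this set misses at least $m/2$ of the copies with probability at least $1/2$.

Swap each point with its copy independently with probability $1/2$. This preserves the joint law. Consider a fixed subset of the double sample that can miss at least $m/2$ copies and at most $T+1\le m/16$ originals. At least $m/4$ pairs have exactly one member outside it. By Hoeffding's inequality, the swaps produce such an imbalance with probability at most $e^{-m/32}$. A union bound gives a failure probability of at most $2e^{\delta N/256-\delta N/128}$. ∎

### A.5. Proof of Theorem 1

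With $C_1$ from Lemma 5, set
$$\gamma=B^{-9},\qquad\delta=\gamma^{C_1},\qquad q=\delta B^{-7},\qquad\kappa=\gamma\delta .$$
Set $\epsilon=B/(q\kappa N)^2$ in part (a), and $\epsilon=B/(q\kappa^2N)$ in part (b). Since $B\le\Lambda^C$, we may assume that $N$ exceeds any fixed power of $B$. Otherwise the claimed bound exceeds 2 once its exponent is large enough.

Include each node in $\mathcal R$ independently with probability $q$. Then $|\mathcal R|\le2qN$ except with probability $e^{-qN/3}$.

*Step 1: the benchmarks are dense where they are needed.* For an anchor $y$, call a number $t$ *covered* if both $[t-\epsilon,t]$ and $[t,t+\epsilon]$ contain a benchmark value. Let
$$H(y)=\mu\{z:\langle z,y\rangle\text{ is not covered}\}.$$
We claim that $\mathbb EH(y)\le8\kappa$ when $y\sim\mu$ is independent of the references.

For any law $\nu$ on $[-1,1]$, the set of $t$ with $\nu[t,t+\epsilon]<\kappa\epsilon$ has mass at most $\kappa\epsilon$ in each interval of length $\epsilon$. Its total mass is therefore at most $3\kappa$. The same holds for the intervals $[t-\epsilon,t]$. It remains to show that an interval $I$ of length $\epsilon$ with $\nu(I)\ge\kappa\epsilon$ contains no benchmark value with probability at most $\kappa$.

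In part (a), take $\nu$ to be the law of $\langle z,y\rangle$ for independent $z,y\sim\mu$. Removing the diagonal terms by Lemma 1(b), we get
$$\sum_{k<l}\mathbb P(k,l\in\mathcal R,\ R_{kl}\in I)\ge\frac{q^2}{2}\big(N^2\kappa\epsilon-NB\epsilon\big)\ge\frac B{4\kappa}.$$
Lemma 2, with $b=B\epsilon$, bounds the probability of no benchmark value by $Ce^{-B/(4\kappa)}\le\kappa$.

In part (b), condition on $y$ and take $\nu$ to be the law of $\langle z,y\rangle$. By independence, the probability is at most $e^{-qN\kappa\epsilon}\le\kappa$. This proves the claim.

*Step 2: most nodes are rigid.* Call a tuple $(y_0,\dots,y_T)$ *good* if it is $\gamma$-regular and $\sum_aH(y_a)\le\delta/2$.

Suppose first that the $y_a$ are drawn independently from $\mu$, and independently of the references. The smallest singular value of a $T\times T$ matrix is at least $T^{-1/2}$ times the least distance from a column to the span of the others. Also, $\Pi_a'$ can be chosen as a function of the anchors other than $y_a$. So Lemma 1(b) shows that regularity fails with probability at most $B^4\gamma$. By Step 1, the tuple is good except with probability
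$$B^4\gamma+16(T+1)\kappa/\delta\le2B^{-5}.$$

Now choose base indices $j_1,\dots,j_T$ independently and uniformly. They are distinct and outside $\mathcal R$ except with probability $T^2/N+Tq$. Their positions can be coupled with independent draws from $\mu$, independent of the references, so that the two agree on this event. Put
$$\mathcal G=\{y\in\mathbb S:(y,x_{j_1},\dots,x_{j_T})\text{ is good}\}.$$
By Markov's inequality, with probability at least $1-3B^{-2}$ the base indices are distinct, lie outside $\mathcal R$, and satisfy $\mu(\mathcal G^c)\le B^{-3}$. We work on this event and on the event of Lemma 6. Call a node $i$ *accurate* if it is neither a reference nor a base node, and $x_i\in\mathcal G$. This notion depends on $X$, but not on any competing configuration.

Let $X'$ have the same ranks as $X$ in part (a), or the same row-wise ranks in part (b). Take an accurate node and the base nodes as anchors, and read off $\vartheta$ from $X$ and $X'$. Every other node $k\notin\mathcal R$ lies in $S_\vartheta$, with $z'=x_k'$. Hence $\mu(S_\vartheta)\ge1-\delta/2$.

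In part (a), let every $\phi_a$ be a continuous strictly increasing interpolation of the map $R_{kl}\mapsto R'_{kl}$, $k\ne l$. In part (b), let $\phi_a$ interpolate this map along the row of anchor $a$. A point of $S_\vartheta$ whose values $t_a(z)$ are all covered is liftable. Lemma 5 therefore applies, and the Gram matrices of the anchors in $X$ and $X'$ agree to within $\epsilon_1=\gamma^{-C_2}\epsilon$.

Let $M$ be the linear map that takes each $x_{j_a}$ to $x'_{j_a}$. Then $\|M^\top M-I\|\le T\epsilon_1/\gamma^2$, so $M$ is within the same distance of an orthogonal matrix. Apply the inverse of that orthogonal matrix to $X'$. For accurate $i$, we now have $|\langle x_i'-x_i,x_{j_a}\rangle|\le2T\epsilon_1/\gamma^2$ for every $a$. Consequently
$$\|x_i'-x_i\|\le\epsilon_2:=2T^{3/2}\gamma^{-3}\epsilon_1\qquad\text{for every accurate }i.\tag{A.10}$$

*Step 3: accurate nodes supply near ties for every node.* Put $\eta=B^3/N^2$. We show that, except with probability $\alpha/2$, the following hold for every node $j$.

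(A) For every unit vector $u\perp x_j$ there are accurate nodes $i,k\ne j$ with
$$0<\langle x_k-x_i,x_j\rangle\le\eta,\qquad\langle x_k-x_i,u\rangle\le-1/(2B).$$

(B) There are accurate nodes $i,k\ne j$ with $\langle x_k-x_i,x_j\rangle\ge1/(10B)$.

Condition on the references, the base and $x_j$. The remaining nodes are independent, and $\mathcal G$ is fixed. For a fixed $u$, count the ordered pairs of accurate nodes other than $j$ that satisfy (A) with $1/B$ in place of $1/(2B)$. By Lemma 1(c), and Lemma 1(b) for the excluded pairs, the expected count is at least
$$\frac{N^2\eta}{B}-NB\eta-2\big(NB^{-3}+|\mathcal R|+T+1\big)NB\eta\ \ge\ \frac{B^2}2 .$$
The two orderings of a pair give disjoint events. By Lemma 2 with $b=2B\eta$, there is no such pair with probability at most $Ce^{-B^2/2}$. Take a union bound over $j$, and over a $1/(4B)$-net of at most $(12B)^T$ unit vectors orthogonal to $x_j$. This proves (A), except with probability $\alpha/4$.

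For (B), Hoeffding's inequality and Lemma 1(b) give two facts, except with probability $CBe^{-cN}$ for each $j$. At least $N/2$ nodes other than $j$ are accurate. Moreover, among the independent nodes, fewer than $N/2$ values $R_{ij}$ fall in any one of the intervals $[k/(10B),(k+2)/(10B)]$, $k\in\mathbb Z$. Together these imply (B).

*Step 4: every node is rigid.* Write $x_j'=ax_j+bu$, where $u\perp x_j$ is a unit vector and $b\ge0$. Take the pair given by (A). The order in row $j$ is preserved, so (A.10) gives
$$0<\langle x_k'-x_i',x_j'\rangle\le2\epsilon_2+\eta-\frac b{2B}.$$
Thus $b\le2B(2\epsilon_2+\eta)$.

If $a<0$, then $\|x_j'+x_j\|\le2b$. The pair given by (B) would then satisfy
$$0<\langle x_k'-x_i',x_j'\rangle\le2\epsilon_2+4b-\frac1{10B},$$
which is impossible because $N$ is large. Hence $a\ge0$, and
$$\|x_j'-x_j\|\le2b\le4B(2\epsilon_2+\eta).$$
This is at most $B^C/N^2$ in part (a), and at most $B^C/N$ in part (b). None of the exceptional events depends on $X'$, and their probabilities add up to at most $\alpha$. ∎

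### A.6. Proof of Theorem 2

Let $v_1,v_2$ be orthonormal. Give $x_1$ a density proportional to $e^{L\langle x,v_1\rangle}$, and give all other nodes a density proportional to $e^{L\langle x,v_2\rangle}$. A cap of Euclidean radius $0.05$ has uniform measure at least $41^{-T}$. So a node is farther than $0.1$ from its mode with probability at most $41^Te^{-L/300}$.

With $L=C(T+\log N)$, all nodes are within $0.1$ of their modes with probability at least $0.99$. On this event $|R_{1j}|\le0.21$ and $R_{jk}\ge0.98$ for all $j,k\ge2$.

Define $B$ with $\alpha=1/2$, and let $\theta=1/(1000BN^2)$. Obtain $X^*$ from $X$ by rotating $x_1$ through the angle $\theta$ in the plane of $v_1$ and $v_2$. On the event above, $|R^*_{12}-R_{12}|\ge\theta/2$. On the same event, the ranks are unchanged unless $|R_{1j}-R_{1k}|\le2\theta$ for some $2\le j<k$. By Lemma 1(b), this has probability at most $2N^2B\theta\le0.01$.

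Thus, with probability at least $0.98$, any estimator errs by at least $\theta/4$ on one of $X$ and $X^*$. The laws of $X$ and $X^*$ are within $L\theta\le0.01$ in total variation. It follows that $\mathbb P(|\hat R_{12}-R_{12}|\ge\theta/4)\ge0.48$. ∎

### A.7. Proof of Theorem 3

Let $\tau=N^{-3/4}$. We may assume $L\tau\le1$, since otherwise the bound is trivial. Let $R^\circ$ be the Gram matrix obtained by applying the second step of Algorithm 1 to $X$ instead of $\hat X$.

Averaging an $L$-smooth density over caps of radius $\tau$ changes it by a factor between $e^{-L\tau}$ and $e^{L\tau}$. The resulting Kullback–Leibler divergence is at most $4L^2\tau^2$ for each node. By Pinsker's inequality, the laws of $R^\circ$ and $R$ are within $\sqrt{2N}\,L\tau$ in total variation.

Consider the uniform laws on two caps of radius $\tau$ whose centers are at geodesic distance $s\le\tau$. Both caps contain a cap of radius $\tau-s$, whose relative volume is at least $(1-s/\tau)^{T-1}$. So the two laws are within $Ts/\tau$ in total variation. This bound is trivial for $s>\tau$.

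Gram matrices are invariant under orthogonal maps. By Theorem 1(a), the laws of $\tilde R$ and $R^\circ$ are therefore within $\alpha+2NT\Lambda^CN^{-2}/\tau$. Adding the two bounds gives
$$\mathrm{TV}\big(\operatorname{law}(\tilde R),\operatorname{law}(R)\big)\le\alpha+\big(2T\Lambda^C+2L\big)N^{-1/4}.$$
The choice $\alpha=N^{-1/(8C)}$, with $C$ from Theorem 1, completes the proof. ∎
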